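# Provable Recovery of Local Signed Interactions from Random Forest with Dependent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decision paths of a Random Forest (RF) can explain an individual prediction through a list of signed feature interactions. Vuk, Ihlo and Behr proved that their method, LocalLSSFind, returns the correct list under the Locally Spiky Sparse (LSS) model when the features are independent. They left correlated features as an open problem. We show that LocalLSSFind can be inconsistent for Gaussian features whose correlation matrix is arbitrarily close to the identity. We then replace its two prevalence statistics by a single one, computed from the same forest, and prove exact recovery without assuming that the dependence is weak. The design must only give each signal feature a conditional density that is positive and continuous at its threshold. This covers all Gaussian designs in which the signal features have bounded variance inflation factors. Recovery takes $O(\log p)$ samples for $p$ features and holds simultaneously for all test points away from the thresholds. Bootstrapping is allowed, and splits need not be balanced. We also show that continuity cannot be replaced by upper and lower bounds on the density.

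## 1 Introduction

Users of a prediction model often want to know which features acted together to produce one particular prediction, and whether their values were high or low. RFs [1] suit this question, because each decision path is a conjunction of threshold conditions. However, in the applications that motivate such explanations, most notably genomics, the features are strongly dependent. A tree then splits on features that merely predict the relevant ones. It may also split a relevant feature at the wrong place, as a proxy for another.

Vuk, Ihlo and Behr [2, Theorem 1] proved that LocalLSSFind recovers the signed interactions of a fixed test point under the LSS model, with probability tending to one. Their theorem assumes independent uniform features, balanced splits, diverging tree depth and no resampling.

In this paper, we obtain exact recovery without these four assumptions. The guarantee holds in finite samples and uniformly in the test point (Theorem 1). The forest is the standard one, but the statistic extracted from it is new. Some change is unavoidable, since LocalLSSFind itself can fail under arbitrarily weak correlation (Theorem 2).

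The proof rests on two facts. First, a jump of the regression function cannot be cancelled by dependence that varies continuously, so a relevant feature stays visible to the trees. Second, once a node is nearly pure, a cut at a true threshold beats every proxy, so the node can be completed in a bounded number of steps. Without continuity the first fact fails (Theorem 3).

### 1.1 Related work

The LSS model and the use of signed features on decision paths come from the work on iterative RFs [3, 4]. Behr, Wang, Li and Yu [5] proved global recovery for independent features, and [2] added the local step. These two papers are the closest to ours. We take from them the use of path prevalences and minimal sets, and the idea that feature subsampling lets a tree avoid any dispensable feature. Correlated features are examined in [5] by simulation.

The effect of correlation on RF importance scores is studied in [6, 7, 8]. Fröhlich, Durst and Behr [7] propose reweighting within nodes, and give an example in which dependence cancels the marginal association of a signal feature. Durst, Fröhlich and Behr [8] quantify a selection bias against correlated features. Prediction consistency with dependent features is known under a sufficient impurity decrease condition [9, 10] and for additive models [11]. Amoukou and Brunel [12] use forests to estimate sufficient explanations, which are a different target. We know of no earlier theorem that recovers LSS interactions from RF paths with dependent features, either globally or locally.

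Our continuity condition is modelled on the one used for regression discontinuity designs [13]. We compare empirical with population splits, as in [14]. We also borrow certificates from decision tree complexity [15] and the reassignment step of Lloyd's algorithm [16].

### 1.2 Paper structure

Section 2 defines the method, and Section 3 states the model and assumptions. Section 4 contains the recovery theorem, Section 5 the two counterexamples, and Section 6 a discussion. The technical proofs are in the appendix.

## 2 Methodology

The data $\mathcal D=\{(\mathbf x_i,y_i)\}_{i\le n}$ are i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with law $P$ and empirical law $P_n$. We write $P(R)$ for $P(X\in R)$. A *box* is a product of intervals.

### 2.1 Review of RF

Each tree $T$ is grown on its own sample, with empirical law $P_n^T$. A node is a box $R$, and the root has depth $0$. The split $(k,\theta)$ has the children $R\cap\{x_k\le\theta\}$ and $R\cap\{x_k>\theta\}$, called directions $-1$ and $+1$. Its impurity decrease is
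$$\Delta^n(R;k,\theta)=\sum_{B}P_n^T(B)\,(\bar y_B-\bar y_R)^2,$$
where $B$ ranges over the children and the bars denote means in the tree's sample.

At every node, a candidate set of $m_{\rm try}$ features is drawn uniformly and independently. The tree takes a split that maximizes $\Delta^n$ over these features. We allow trivial splits, which have an empty child and decrease zero, and we continue leaves by trivial splits. Thus every path is defined at every depth.

### 2.2 LocalLSSFind

For each feature, LocalLSSFind [2] considers its first split on a path. It records the feature and the direction if the impurity decrease is at least $\epsilon$. For a nonempty set $S^\pm\subset[p]\times\{-1,+1\}$ of signed features, it computes two probabilities:

- $\mathrm{DWP}(S^\pm)$, that $S^\pm$ is recorded on a path chosen by fair coin flips;
- $\mathrm{PP}^*(S^\pm)$, that $S^\pm$ is recorded on the path of the test point.

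Among the minimal sets of size at most $s_{\max}$ with $2^{|S^\pm|}\mathrm{DWP}(S^\pm)\ge1-\eta_{\rm DWP}$, it returns those with $\mathrm{PP}^*(S^\pm)\ge 1-\eta_{\rm PP}$.

### 2.3 NeighborLSSFind

Under dependence, the first split on a feature may be a proxy split, so we record later splits too. Put $d=\lceil1/\epsilon\rceil$. Let $\hat{\mathcal F}_\epsilon(\mathbf x,T)$ be the set of all $(k,b)$ such that the path of $\mathbf x$ takes direction $b$ at some split on $k$ with depth less than $d$ and $\Delta^n\ge\epsilon$.

Next, we replace the coin flips by the paths of nearby observations. Let $S$ be the set of features in $S^\pm$. Let
$$N=N_\tau(S,\mathbf x)=\Big\{\mathbf z:\max_{k\in S}|z_k-x_k|\le t\Big\},$$
with the smallest $t\ge0$ for which $P_n(N)\ge\tau$. The *neighborhood prevalence* is
$$\mathrm{NP}(S^\pm;\mathbf x)=\frac1{nP_n(N)}\sum_{i:\,\mathbf x_i\in N}\mathbb P_T\big(S^\pm\subseteq\hat{\mathcal F}_\epsilon(\mathbf x_i,T)\mid\mathcal D\big).$$
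The neighbors resemble $\mathbf x$ on $S$, which makes the statistic local. They vary freely outside $S$, which exposes incomplete interactions. As in [2, 5], the probability over $T$ can be approximated to any accuracy by growing enough trees.

> **Algorithm 1: NeighborLSSFind**$(\mathcal D,m_{\rm try},\tau,\eta,\epsilon,s_{\max},\mathbf x)$
>
> 1. Grow an RF on $\mathcal D$.
> 2. Collect the nonempty $S^\pm$ with $|S^\pm|\le s_{\max}$ and $\mathrm{NP}(S^\pm;\mathbf x)\ge1-\eta$.
> 3. Return the inclusion-minimal sets in this collection.

## 3 LSS model and assumptions

### 3.1 LSS model and local signed interactions

Given thresholds $\gamma_k$, let $\sigma_k(\mathbf x)=-1$ if $x_k\le\gamma_k$, and $\sigma_k(\mathbf x)=+1$ otherwise.

**Definition 1 (LSS model).** The regression function is
$$f(\mathbf x)=\mathbb E(Y\mid X=\mathbf x)=\beta_0+\sum_{j=1}^J\beta_j\prod_{k\in S_j}\mathbf 1\big(\sigma_k(\mathbf x)=b_k\big),$$
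where $b_k\in\{-1,+1\}$ and $|\beta_j|\ge C_\beta$ for $j\ge1$, with $C_\beta\in(0,1]$. The *signal features* are $\mathcal S=\bigcup_jS_j$, and $s=|\mathcal S|\ge1$. All other features are *noise features*.

**Definition 2 (Local interactions).** A signal feature $k$ is *violated* at $\mathbf x$ if $\sigma_k(\mathbf x)\ne b_k$. The set $S_j$ is *present* at $\mathbf x$ if it has no violated feature, or if $|S_j|=1$. The *basic signed interactions (BSIs) for $\mathbf x$* are the sets $\{(k,\sigma_k(\mathbf x)):k\in S_j\}$ with $S_j$ present at $\mathbf x$.

Off the thresholds, these definitions give the same target as in [2].

### 3.2 Model assumptions

We follow the labels of [2], whose assumption C1 is that $X$ is uniform on $[0,1]^p$. Fix $r_0\in(0,1]$ and a nondecreasing function $\omega:(0,r_0]\to[0,\infty)$ with $\omega(0+)=0$.

**C1′ (Regularity at the thresholds).** For each $k\in\mathcal S$, the law of $X_k$ given $X_{-k}$ has a density $p_k(\cdot\mid X_{-k})$ on $[\gamma_k-r_0,\gamma_k+r_0]$. Put
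$$a_k=p_k(\gamma_k\mid X_{-k}),\qquad o_k(r)=\sup_{|t-\gamma_k|\le r}|p_k(t\mid X_{-k})-a_k|.$$
Then, for $0<r\le r_0$,
$$\mathbb E\,o_k(r)\le\omega(r)\qquad\text{and}\qquad P(a_k\le r)\le\omega(r).$$

**C2 (Bounded response).** $|Y|\le1$.

**C3 (Disjoint interactions).** The sets $S_j$ are pairwise disjoint.

Nothing is assumed about the law of the noise features. They may be discrete, collinear, or individually more predictive than every signal feature.

*Example 1.* The uniform design with $\gamma_k\in(C_\gamma,1-C_\gamma)$ satisfies C1′ with $r_0=C_\gamma$ and $\omega=0$. By compactness, every continuous positive density on $[0,1]^p$ satisfies it for some $\omega$, for the same thresholds.

*Example 2.* Let $X$ be centered Gaussian with unit variances. Suppose that $|\gamma_k|\le\bar\gamma$ and $\operatorname{Var}(X_k\mid X_{-k})\ge v_0>0$ for $k\in\mathcal S$. Then $o_k(r)\le r/v_0$. Moreover,
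$$a_k\ge(2\pi)^{-1/2}e^{-V^2/(2v_0)},\qquad V=\gamma_k-\mathbb E(X_k\mid X_{-k}),\qquad \mathbb EV^2\le1+\bar\gamma^2 .$$
By Markov's inequality, C1′ holds with $r_0=1/3$ and
$$\omega(r)=\frac r{v_0}+\frac{1+\bar\gamma^2}{2v_0\log\big(1/(r\sqrt{2\pi})\big)}.$$
This function does not depend on $p$. The example includes autoregressive and equicorrelated designs with any fixed correlation in $[0,1)$.

Continuous strictly increasing transformations of single features preserve boxes and impurity decreases. It therefore suffices that C1′ holds after such transformations, so the corresponding Gaussian copulas are covered too.

### 3.3 Assumptions on the RF tree ensemble

**A3 ($m_{\rm try}$ of order $p$).** For some $C_m\in(0,1/2)$,
$$C_mp+(1-C_m)s\le m_{\rm try}\le(1-C_m)(p-s).$$

**A4′ (Sampling).** The trees are grown on all the data, on bootstrap samples of size $n$, or on uniform subsamples of a fixed size of at least $n/2$.

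A3 is unchanged from [2]. The assumptions A1 (diverging depth) and A2 (balanced splits) of [2] are not needed.

## 4 Main theoretical results

For a test point $\mathbf x$, define its margin and the probability mass within that margin:
$$h(\mathbf x)=\min_{k\in\mathcal S}|x_k-\gamma_k|,\qquad \nu(\mathbf x)=P\Big(\max_{k\in\mathcal S}|X_k-x_k|<h(\mathbf x)\Big).$$
We have $\nu(\mathbf x)>0$ whenever $\mathbf x$ is off the thresholds and $\mathbf x_{\mathcal S}$ lies in the support of $X_{\mathcal S}$.

**Theorem 1 (Recovery under dependence).** *Assume the LSS model, C1′, C2, C3, A3 and A4′. For every $\tau\in(0,1/2)$ there is $\eta_0>0$, for every $\eta\in(0,\eta_0]$ there is $\epsilon_0>0$, and for every $\epsilon\in(0,\epsilon_0]$ there is $C<\infty$, such that the following holds.*

*Let $\alpha\in(0,1)$ and $n\ge C\log(p/\alpha)$. With probability at least $1-\alpha$, simultaneously for all $\mathbf x$ with $\nu(\mathbf x)\ge2\tau$, Algorithm 1 returns exactly the BSIs for $\mathbf x$ of size at most $s_{\max}$.*

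*Each of $\eta_0,\epsilon_0,C$ depends only on $s,s_{\max},C_\beta,C_m,r_0,\omega$ and the tuning parameters chosen before it.*

In the setting of [2], $\nu(\mathbf x)\ge h(\mathbf x)^s$ on $[0,1]^p$. Hence every test point admitted there is covered once $\tau$ is small. Lemma 10 shows that this remains true in that setting if balance is enforced by restricting the splits.

The margin need not be known. Choose admissible $\eta_i,\epsilon_i,C_i$ for $\tau=1/i$. If $\log(p)/n\to0$, let $i\to\infty$ so slowly that $n\ge C_i\log(ip)$. This gives consistency at every test point whose $\nu(\mathbf x)$ stays bounded away from zero.

The theorem follows from two propositions. To state them, define $\Delta$ like $\Delta^n$, with $P$ in place of $P_n^T$. Condition on the data, the tree's sample and any tie-breaking randomness. This fixes a *rule* that assigns a split to every node and candidate set. The rule is *$\xi$-accurate* if, at every node $R$ of depth less than $d$ and for every candidate set $M$, its split $(k,\theta)$ satisfies
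$$\Delta(R;k,\theta)\ge\sup_{l\in M,\,\theta'}\Delta(R;l,\theta')-\xi,\qquad|\Delta^n(R;k,\theta)-\Delta(R;k,\theta)|\le\xi.$$

For $k\in S_j$, the region where feature $k$ matters is
$$A_k=\{\mathbf x:\sigma_l(\mathbf x)=b_l\text{ for all }l\in S_j\setminus\{k\}\}.$$
The region where we will show that $(k,b)$ can be avoided is
$$Z_{k,b}=A_k^c\cup\{\mathbf x:S_j\text{ is present at }\mathbf x\text{ and }\sigma_k(\mathbf x)=-b\}.$$
For a noise feature, put $Z_{k,b}=\mathbb R^p$.

Both propositions use the assumptions of Theorem 1, and their constants are uniform in the same sense. The probability is over the candidate sets and an independent $X\sim P$.

**Proposition 1.** *For every $\delta>0$ there is $\epsilon_1>0$ such that, for all $\epsilon\le\epsilon_1$, all $\epsilon$-accurate rules and all $k\in\mathcal S$,*
$$\mathbb P\big(X\in A_k,\ (k,\sigma_k(X))\notin\hat{\mathcal F}_\epsilon(X,T)\big)\le\delta.$$

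**Proposition 2.** *For every $\delta>0$ there are $c,\epsilon_2>0$ with the following property. For each $\epsilon\le\epsilon_2$ there is $\xi>0$ such that, for all $\xi$-accurate rules, all $(k,b)$ and all measurable $E\subseteq Z_{k,b}$,*
$$\mathbb P\big(X\in E,\ (k,b)\notin\hat{\mathcal F}_\epsilon(X,T)\big)\ge c\,(P(E)-\delta).$$

The main difficulty is to obtain a constant $c$ that does not depend on $\epsilon$. The propositions are proved in Appendix B.

**Proof of Theorem 1.** We choose the constants in the following order.

- Let $\delta'\le\tau/2$ be given by Lemma 3 for $\delta=\tau/2$.
- Apply Proposition 2 with $\delta'/2$, and put $\eta_0=c\delta'/8$.
- Given $\eta\le\eta_0$, apply Proposition 1 with $\eta\tau/(3s)$, and put $\epsilon_0=\min(\epsilon_1,\epsilon_2)$.
- Given $\epsilon\le\epsilon_0$, take $\xi\le\epsilon$ from Proposition 2.

Apply Lemma 9 with
$$\ell=d+2\max(s,s_{\max}),\qquad u=\min\big(\xi/36,\ 2^{-d}\eta\tau/3\big).$$
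This determines $C$, and we work on the event of that lemma. Given $\mathcal D$, the rule is then $\xi$-accurate with probability at least $1-u$.

Fix $\mathbf x$ with $\nu(\mathbf x)\ge2\tau$ and a candidate $S^\pm$, and let $N=N_\tau(S,\mathbf x)$. Then $P(N)\ge\tau-u\ge\tau/2$. The open box defining $\nu(\mathbf x)$ has empirical mass at least $\tau$. If $S\subseteq\mathcal S$, the radius of $N$ is therefore less than $h(\mathbf x)$, and so
$$\sigma_k(\mathbf z)=\sigma_k(\mathbf x)\qquad\text{for all }\mathbf z\in N,\ k\in S.\tag{1}$$
For each tree, the set $\{\mathbf z:S^\pm\not\subseteq\hat{\mathcal F}_\epsilon(\mathbf z,T)\}$ is a union of at most $2^d$ nodes of depth $d$. Intersecting these nodes with $N$ and applying Lemma 9(i) gives
$$\Big|P_n(N)\big(1-\mathrm{NP}(S^\pm;\mathbf x)\big)-\mathbb P\big(X\in N,\ S^\pm\not\subseteq\hat{\mathcal F}_\epsilon(X,T)\mid\mathcal D\big)\Big|\le2^du.\tag{2}$$

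Suppose first that $S^\pm$ is a BSI for $\mathbf x$. By (1), $N\subseteq A_k\cap\{\sigma_k=b\}$ for each $(k,b)\in S^\pm$. Proposition 1 and (2) give
$$1-\mathrm{NP}(S^\pm;\mathbf x)\le(\eta\tau/3+u+2^du)/\tau\le\eta.$$

Suppose next that $S^\pm$ is not a union of BSIs for $\mathbf x$. We claim that $P(N\cap Z_{k,b})\ge\delta'$ for some $(k,b)\in S^\pm$. There are four cases.

1. $S$ contains a noise feature $k$. Then $N\subseteq Z_{k,b}$.
2. $S\subseteq\mathcal S$, and there are $k\in S_j\cap S$ and $l\in S_j\setminus S$. The box $N$ does not constrain feature $l$, so Lemma 3 gives $P(N\cap\{\sigma_l=-b_l\})\ge\delta'$. This set lies in $A_k^c$.
3. $S\subseteq\mathcal S$ contains a set $S_j$ that is not present at $\mathbf x$. Choose a violated $l\in S_j$ and any $k\in S_j\setminus\{l\}$. By (1), $N\subseteq A_k^c$.
4. $S$ is a union of present sets. Then some $(k,b)\in S^\pm$ has $b=-\sigma_k(\mathbf x)$, and (1) gives $N\subseteq Z_{k,b}$.

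This proves the claim. Proposition 2 and (2) now yield
$$1-\mathrm{NP}(S^\pm;\mathbf x)\ge(1-u)\,c\delta'/2-2^du\ge2\eta-\eta/3>\eta.$$

Thus step 2 of the algorithm collects every BSI for $\mathbf x$ of size at most $s_{\max}$, and it collects only unions of such BSIs. Since the BSIs are disjoint, they are exactly the minimal collected sets. ∎

## 5 Counterexamples

### 5.1 LocalLSSFind under weak correlation

The theorem in [2] requires $\eta_{\rm DWP}<C_m^s/2$. The next result therefore covers all tuning parameters allowed there. Its example has $s$ of order $\rho^{-2}$, and its features can be transformed to have uniform marginals.

**Theorem 2 (Inconsistency of LocalLSSFind).** *For every $\rho\in(0,1)$ there is an LSS model satisfying C1′, C2 and C3, with Gaussian features whose correlation matrix has all eigenvalues in $[1-\rho,1+\rho]$, for which the following holds.*

*Grow the trees on all the data with $m_{\rm try}=p/2$, which satisfies A3, with or without a balance constraint. There is a set of test points of positive probability on which, with probability tending to one, LocalLSSFind is wrong for every $\epsilon>0$, every $\eta_{\rm PP}$ and every $\eta_{\rm DWP}\le1/2$.*

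**Proof.** Choose $J$ so that $K:=\rho\sqrt J/\pi\ge6$. Put $s=J+1$, $p=4s$ and $\beta=1/(2s)$. Then A3 holds with $C_m=1/4$.

Let $X_k$, $k\ne s$, and $Z$ be independent standard normal variables, and let $U$ be independent and uniform on $[-1,1]$. Define
$$X_s=\frac\rho{\sqrt J}\sum_{k\le J}X_k+\sqrt{1-\rho^2}\,Z,\qquad Y=\beta\Big(\sum_{k\le J}\mathbf 1(X_k\le0)+\mathbf 1(X_s\le\gamma)+U\Big).$$
The correlation matrix has eigenvalues $1$ and $1\pm\rho$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi=\varphi/\sqrt{\Phi(1-\Phi)}$. Choose $\gamma>1$ such that $\psi\le\psi(0)/2$ on $[\gamma-1,\infty)$. We use the test points with $\gamma-1<x_s<\gamma$. For them, $\{(s,-1)\}$ is a BSI and $\{(s,+1)\}$ is not.

The Hermite expansion gives $\mathbf 1(z\le0)=\frac12-\varphi(0)z+H(z)$, where $H$ contains only degrees at least two and has Gaussian $L^2$ norm at most $1/2$. By Mehler's formula, $\|\mathbb E(H(X_k)\mid X_s)\|_2\le\rho^2/(2J)$ for $k\le J$. Hence $\mathbb E(Y\mid X_s)/\beta$ equals $-\varphi(0)\rho\sqrt J\,X_s$ plus a term with standard deviation at most one. The square root of $\Delta$ is a seminorm in the regression function, so
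$$\Big|\beta^{-1}\sqrt{\Delta(\mathbb R^p;s,\theta)}-K\psi(\theta)/\psi(0)\Big|\le1.$$
For $k\ne s$, at most two summands of $Y$ are dependent on $X_k$, so $\beta^{-1}\sqrt{\Delta(\mathbb R^p;k,\theta)}\le1$.

Now $K-1>K/2+1$, and the median split $\theta=0$ is balanced. By Lemma 9, the following holds with probability tending to one. Whenever $s$ is a candidate at the root, the root splits on $s$ below $\gamma-1$, with decrease at least $\bar\epsilon=(\beta K/2)^2$. With probability tending to one, the sample variance of $Y$ is also at most $\beta^2J$.

Suppose that $\epsilon\le\bar\epsilon$. Since $s$ is a candidate at the root with probability $1/2$,
$$\mathrm{PP}^*(\{(s,+1)\})\ge\tfrac12\ge\mathrm{PP}^*(\{(s,-1)\}).$$
The two signs of a feature have the same DWP, because the coin is fair. So if the correct singleton is returned, the wrong one is returned as well.

Suppose that $\epsilon>\bar\epsilon$. The decreases in a tree sum to at most the sample variance, so each tree has at most $4J/K^2\le J/9$ recorded splits. Some $k\le J$ therefore has $2\,\mathrm{DWP}(\{(k,\pm1)\})\le1/9$. Neither sign of $k$ is returned, although one of them is a BSI. ∎

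### 5.2 Densities without continuity

For the next result, ties between features are broken by a uniformly random ordering at each node. Ties between thresholds are broken by rank.

**Theorem 3 (Bounded densities do not suffice).** *There is an LSS model satisfying C2 and C3, with $s=6$ and a density on $[0,1]^p$ bounded between two positive constants independent of $p$, for which the following holds under A3 and A4′.*

*For every $n$ and $d$, a tree splits on a signal feature at depth less than $d$ with probability at most $6\cdot2^d/(p-5)$. In particular, for fixed $\epsilon$, the neighborhood prevalence of every BSI tends to zero in probability as $p\to\infty$, however large $n$ is.*

**Proof.** On $\{0,1\}^6$, put $F(z)=z_1z_2z_3+z_4z_5z_6$. Define a law $Q_0$ as follows. It gives mass $1/4$ to each of $(1,1,1,0,0,0)$ and $(0,0,0,1,1,1)$. It spreads the remaining mass equally over the nine points with exactly two ones in each triple.

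Under $Q_0$ we have $F=4-\sum z_k$, so $\operatorname{Cov}(F,\sum z_k)<0$. Under the uniform law this covariance is positive. Some proper mixture $Q$ of the two makes it zero. This mixture has full support, and by symmetry $\operatorname{Cov}_Q(F,z_k)=0$ for each $k$.

Draw $z\sim Q$. Given $z$, draw the following variables independently:

- for $k\le6$, $X_k$ uniform on $[0,\frac12]$ if $z_k=1$, and on $(\frac12,1]$ otherwise;
- the noise features, uniform on $[0,1]$;
- $Y$, Bernoulli with mean $F(z)/2$.

Each single signal feature is then independent of $Y$ and the noise features.

For $k\le6$, let $T^{(k)}$ be grown like $T$, with the other five signal features deleted from all candidate sets. The features it selects depend on the feature values only through their ranks. Hence feature $k$ and the $p-6$ noise features play exchangeable roles. So $T^{(k)}$ uses $k$ at depth less than $d$ with probability at most $2^d/(p-5)$.

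If $T$ splits on a signal feature, take such a node of least depth, and let $k$ be its feature. Then $T^{(k)}$ makes the same split. A union bound proves the first assertion, and Markov's inequality gives the second. ∎

## 6 Discussion

The paths of an ordinary RF determine the local signed interactions of an LSS model even when the features are strongly dependent. Theorems 1 and 3 show that the regularity of the design at the thresholds is what matters. Theorem 2 shows that the paths must be read differently than in the independent case.

Several limitations remain. The sample size is logarithmic in $p$, but our constant $C$ is very large, and it deteriorates as a signal feature approaches a function of the other features. The proof gives no practical tuning rule, and we have not evaluated the method numerically. As in [2], the interactions are disjoint and $s$ is bounded. Discrete signal features are not covered.

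## Appendix A: Preliminaries

Put $L=1/(2r_0)+2\omega(r_0)$. Since $2r_0(a_l-o_l(r_0))\le1$, we have $\mathbb Ea_l+\omega(r_0)\le L$ for $l\in\mathcal S$. In particular, the density of $X_l$ is at most $L$ within distance $r_0$ of $\gamma_l$.

**Lemma 3.** *For every $\delta\in(0,1]$ there is $\delta'\in(0,\delta]$ with the following property. Let $K\subseteq\mathcal S$, and let $E$ be an event determined by $X_{-K}$ with $P(E)\ge\delta$. Then the intersection of $E$ with any prescribed sign pattern $(\sigma_l)_{l\in K}$ has probability at least $\delta'$.*

**Proof.** Let $K=\{l\}$. Choose $t,r\le r_0$ with $\omega(t)\le\delta/4$ and $2\omega(r)/t\le\delta/4$. Outside an $X_{-l}$-event of probability at most $\delta/2$, we have $a_l>t$ and $o_l(r)\le t/2$. There, each value of $\sigma_l$ has conditional probability at least $rt/2$. So $\delta'=\delta rt/4$ works. For general $K$, repeat this step at most $s$ times. ∎

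Every sign pattern thus has positive probability, and so $|f|\le1$ everywhere.

**Gains.** We ignore nodes of probability zero. Write $P_R=P(\cdot\mid R)$, and let $\bar e_B$ be the $P$-mean of a function $e$ on $B$. For a split $(m,\theta)$ of $R$ with children $B_1,B_2$, put
$$G_e(m,\theta)=\sum_{i=1}^2P_R(B_i)(\bar e_{B_i}-\bar e_R)^2=\frac{\operatorname{Cov}_R(e,\mathbf 1_{B_1})^2}{P_R(B_1)P_R(B_2)}.$$
The map $e\mapsto\sqrt{G_e}$ is a seminorm. We call $G=G_f=\Delta/P(R)$ the *gain*.

Let $R_t$ be the node of depth $t$ on the path of $X$, and let $G_t$ be the gain of its split. For every fixed tree,
$$\mathbb E\sum_tG_t\le\operatorname{Var}f(X)\le1,\qquad \mathbb P\big(P(R_t)<v\big)\le2^tv.\tag{3}$$
The first bound is the variance decomposition along the tree. The second counts the nodes of depth $t$.

**Candidate sets.** By A3, both $(m_{\rm try}-i)/(p-i)$ and $(p-m_{\rm try}-i)/(p-i)$ are at least $C_m$ for $0\le i\le s$. Prescribe, for at most $s+1$ features, whether they belong to the candidate set. Revealing the required features first and the excluded features afterwards gives
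$$\mathbb P(\text{the prescription is met})\ge C_m^{s+1}.\tag{4}$$

**Constants.** Given $\delta_0>0$, choose $\kappa\in(0,r_0^2]$ with $\omega(\sqrt\kappa)+\sqrt\kappa+L\kappa\le\delta_0/2$. Put
$$\Gamma=C_\beta\kappa^2,\qquad g=\frac{\Gamma^2\kappa^2}{64},\qquad\lambda=\frac{g\kappa^2}{10^5s^2}.$$
These constants satisfy
$$\lambda\le\frac\kappa2,\qquad\frac{4\lambda}\kappa\le\frac\Gamma4,\qquad\frac{8\lambda}\kappa\le\frac{\sqrt{g\kappa}}8,\qquad s\sqrt{32\lambda}\le\frac{\sqrt g}{40}.\tag{5}$$
Then choose $r\in(0,r_0]$ with $\omega(r)/\lambda\le\delta_0/2$ and $2sLr\le\delta_0$, and put $w_*=\lambda\kappa^2r^4$. Call $\mathbf x$ *separated* if $h(\mathbf x)>r$. The point $X$ is separated with probability at least $1-\delta_0$.

**Regular nodes.** For a box $R=\prod_mI_m$, let $R_{-l}$ be the box obtained by dropping the constraint on feature $l$. For $l\in\mathcal S$, put
$$q_l=\frac{\mathbb E[a_l\mathbf 1_{R_{-l}}]}{P(R)},\qquad\tilde q_l=\frac{\mathbb E[a_l\mathbf 1_{R_{-l}\cap A_l}]}{P(R)},\qquad\bar o_l=\frac{\mathbb E[o_l(r)\mathbf 1_{R_{-l}}]}{P(R)}.$$
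The box is *$l$-regular* if $\gamma_l$ is not interior to $I_l$, or if $\tilde q_l\ge\kappa$, $q_l\le1/\kappa$ and $\bar o_l\le\lambda$.

**Lemma 4.** *In any finite tree, the union $E_l$ of the nodes that are not $l$-regular satisfies $P(E_l\cap A_l)\le\delta_0$.*

**Proof.** For each of the three inequalities, consider the maximal nodes that have $\gamma_l$ interior to $I_l$ and violate it. These nodes are disjoint. Their extensions $R_{-l}$ are disjoint too, because all their intervals $I_l$ contain $\gamma_l$.

Hence the maximal nodes with $q_l>1/\kappa$ have total probability at most $\kappa\,\mathbb Ea_l\le L\kappa$. Those with $\bar o_l>\lambda$ have total probability at most $\omega(r)/\lambda$. A node with $\tilde q_l<\kappa$ satisfies
$$P\big(R\cap A_l\cap\{a_l>\sqrt\kappa\}\big)\le\tilde q_lP(R)/\sqrt\kappa\le\sqrt\kappa\,P(R).$$
The union of these last nodes therefore meets $A_l$ in probability at most $\sqrt\kappa+\omega(\sqrt\kappa)$. Adding the three bounds proves the lemma. ∎

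**Slabs.** Suppose that $R$ is $l$-regular and $\gamma_l$ is interior to $I_l$. A *slab* of width $t>0$ is a set $H=R\cap\{z_l\in I\}$, where $I\subseteq I_l\cap[\gamma_l-r,\gamma_l+r]$ is an interval of length $t$ on one side of $\gamma_l$.

Let $f_\pm(\mathbf z_{-l})$ be the value of $f$ when $\sigma_l=\pm1$, and put
$$\mu_\pm=\mathbb E[f_\pm a_l\mathbf 1_{R_{-l}}]\big/\mathbb E[a_l\mathbf 1_{R_{-l}}].$$
For $l\in S_j$ we have $f_+-f_-=b_l\beta_j\mathbf 1_{A_l}$, so $|\mu_+-\mu_-|=|\beta_j|\tilde q_l/q_l\ge\Gamma$.

For a slab on side $\pm$, integrating the conditional density over $I$ gives $|P_R(H)-tq_l|\le t\lambda$ and $|\mathbb E_R[(f-\mu_\pm)\mathbf 1_H]|\le2t\lambda$. Since $q_l\ge\tilde q_l\ge\kappa$, it follows that
$$\frac{\kappa t}2\le P_R(H)\le\frac{2t}\kappa,\qquad|\bar f_H-\mu_\pm|\le\frac{4\lambda}\kappa.\tag{6}$$

## Appendix B: The Population Case

In Lemmas 5–8, $R$ is a box that contains a separated point $\mathbf x$.

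For $l\in\mathcal S$, the *overhang* is $O_l=\{\mathbf z\in R:\sigma_l(\mathbf z)\ne\sigma_l(\mathbf x)\}$. Its width $w_l\in[0,\infty]$ is the length of the corresponding part of $I_l$. Widths do not increase along the path of $\mathbf x$. A split *shortens* $O_l$ if the width is strictly smaller in the child containing $\mathbf x$.

If $w_l=0$, the overhang is a null set. If $w_l>0$, then $R$ contains the slab of width $r$ adjacent to $\gamma_l$ on the side of $\mathbf x$. We call it the *inner slab*.

The first lemma shows that dependence cannot hide a jump.

**Lemma 5.** *If $R$ is $l$-regular, then $\sup_\theta G(l,\theta)\ge g\min(w_l,r^2)$.*

**Proof.** Let $w_l>0$. Compare the inner slab with the adjacent slab of width $\min(w_l,r)$ on the other side of $\gamma_l$. By (5) and (6), their means differ by at least $\Gamma/2$. So one of them, $H$, has $|\bar f_H-\bar f_R|\ge\Gamma/4$.

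If $H$ has width $r$, then $|\operatorname{Cov}_R(f,\mathbf 1_H)|\ge\Gamma\kappa r/8$. Up to a null set, $\mathbf 1_H$ is a difference of two indicators $\mathbf 1(z_l\le\theta)$. One of them has covariance with $f$ of absolute value at least $\Gamma\kappa r/16$. The corresponding gain is at least $4(\Gamma\kappa r/16)^2=gr^2$.

Otherwise $H=O_l$, and $G(l,\gamma_l)\ge(\kappa w_l/2)(\Gamma/4)^2\ge gw_l$. ∎

The second lemma shows that a proxy captures little of a thin overhang.

**Lemma 6.** *Let $R$ be $l$-regular with $w_l\le w_*$. Let $|e|\le2\cdot\mathbf 1_{O_l}$ on $R$. Every split that does not shorten $O_l$ has $G_e\le32\lambda w_l$.*

**Proof.** For a child $B$, write $t_B=P_R(O_l\cap B)$. Then $G_e\le\sum_B4t_B^2/P_R(B)$.

Suppose that $t_B>0$. The split does not shorten $O_l$, so the $l$-interval of $B$ contains that of the inner slab. Therefore
$$t_B\le w_l\,\frac{\mathbb E[(a_l+o_l(r))\mathbf 1_{B_{-l}}]}{P(R)},\qquad P_R(B)\ge r\,\frac{\mathbb E[(a_l-o_l(r))\mathbf 1_{B_{-l}}]}{P(R)}.$$
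It follows that $t_B\le(w_l/r)P_R(B)+2\lambda w_l$.

If the first summand is the larger one, then $t_B^2/P_R(B)\le4w_l^2/r^2\le4\lambda w_l$. Otherwise $t_B^2/P_R(B)\le t_B\le4\lambda w_l$. Now sum over the two children. ∎

A *certificate* for $\mathbf x$ is a set $W\subseteq\mathcal S$ that consists of all present sets $S_j$ and exactly one violated feature from each other $S_j$. On $R$, we have $f=f(\mathbf x)$ outside $\bigcup_{l\in W}O_l$. Partitioning this union gives
$$f-f(\mathbf x)=\sum_{l\in W}e_l,\qquad|e_l|\le2\cdot\mathbf 1_{O_l}.\tag{7}$$

In the next two lemmas, $W$ is a certificate and $R$ is $l$-regular for all $l\in W$. A split is *$\zeta$-optimal* if its gain is at least $\sup_{l\in W,\theta}G(l,\theta)-\zeta$.

**Lemma 7.** *Let $w=\max_{l\in W}w_l\in(0,w_*]$ and $\zeta\le gw/2$. Every $\zeta$-optimal split is on a feature $m\in W$ with $w_m\ge g\kappa w/32$. It reduces $w_m$ to at most $16\zeta/(g\kappa^2)$.*

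**Proof.** By Lemma 5, the split has gain $G\ge gw/2$. By Lemma 6 and (5), the terms of (7) whose overhangs are not shortened contribute at most $\sqrt{gw}/40$ to $\sqrt G$. A split shortens at most one overhang. So it shortens some $O_m$ with $m\in W$, and
$$gw/4\le G_{e_m}\le4P_R(O_m)\le8w_m/\kappa.$$
This proves the first assertion.

Suppose that an overhang $H$ of width $w'>0$ remains. Let $\mu$ be the mean of $f$ on the child containing $\mathbf x$, and let $\mu'$ be its mean on the other child. The other child is a slab in $O_m$, so $G\le(2w/\kappa)(\mu-\mu')^2$. Hence $(\mu-\mu')^2\ge g\kappa/4$.

That slab and $H$ lie on the same side of $\gamma_m$. By (5) and (6),
$$|\bar f_H-\mu'|\le8\lambda/\kappa\le|\mu-\mu'|/4.$$
Move $H$ to the other child, keeping the fitted values $\mu$ and $\mu'$. The mean squared error on $R$ falls by
$$P_R(H)\big[(\bar f_H-\mu)^2-(\bar f_H-\mu')^2\big]\ge\frac{\kappa w'}2\cdot\frac{(\mu-\mu')^2}2\ge\frac{g\kappa^2w'}{16}.$$
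The new partition is the split at $\gamma_m$, and refitting its two values can only lower the error further. By $\zeta$-optimality, $g\kappa^2w'/16\le\zeta$. ∎

The last lemma controls splits that go in the wrong direction.

**Lemma 8.** *Let $k\in S_j$, with $S_j$ present at $\mathbf x$, and suppose that $w_l\le w_*$ for all $l\in W\setminus\{k\}$. If a $\zeta$-optimal split $(k,\theta)$ sends $\mathbf x$ in direction $-\sigma_k(\mathbf x)$, then its gain satisfies $G\le256\zeta/(\kappa r)^2$.*

**Proof.** Since $S_j\subseteq W$, the argument for (7) also gives
$$f=f_0+\sum_{l\in W\setminus\{k\}}e_l,\qquad f_0=f(\mathbf x)\pm\beta_j\mathbf 1_{O_k},\qquad|e_l|\le2\cdot\mathbf 1_{O_l}.$$
Let $w'$ be the largest width in $W\setminus\{k\}$, or zero if this set is empty. By Lemma 6 and (5), every split on $k$ satisfies
$$\big|\sqrt{G_f}-\sqrt{G_{f_0}}\big|\le\varrho:=\sqrt{gw'}/40.$$

Put $\chi=1/4$ if $w_k\le r$, and $\chi=\kappa r/2$ otherwise. In the first case, Lemma 5 gives $G+\zeta\ge gw'$. In the second, it gives $G+\zeta\ge gr^2$, while $w'\le\kappa^2r^4/4$. In both cases,
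$$\varrho\le\tfrac\chi{10}\big(\sqrt G+\sqrt\zeta\big).\tag{8}$$

We claim that $G_{f_0}(k,\theta)\le(1-\chi)G_{f_0}(k,\gamma_k)$. If $w_k=0$, both sides vanish. Otherwise, let $\pi_1,\pi_2,\pi_3$ be the $P_R$-masses of $O_k$, of the region between $\gamma_k$ and $\theta$, and of the remainder. Then
$$G_{f_0}(k,\theta)=\frac{\beta_j^2\pi_1^2\pi_3}{\pi_1+\pi_2},\qquad G_{f_0}(k,\gamma_k)=\beta_j^2\pi_1(\pi_2+\pi_3).$$
Their ratio is at most $\pi_1/(\pi_1+\pi_2)$. The middle region contains the inner slab, so $\pi_2\ge r(q_k-\lambda)\ge\kappa r/2$. If $w_k\le r$, then also $\pi_1\le r(q_k+\lambda)\le3\pi_2$. The claim follows in both cases.

By $\zeta$-optimality, $\sqrt{G_f(k,\gamma_k)}\le\sqrt G+\sqrt\zeta$. Therefore
$$\sqrt G\le(1-\chi/2)\big(\sqrt G+\sqrt\zeta+\varrho\big)+\varrho.$$
Together with (8), this gives $\sqrt G\le4\sqrt\zeta/\chi\le16\sqrt\zeta/(\kappa r)$. ∎

### Proof of Proposition 1

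Use the constants of Appendix A with $\delta_0=\delta/4$. Put
$$D=\Big\lceil\frac2{C_mgr^2\delta_0}\Big\rceil,\qquad v=2^{-D}\delta_0,\qquad\epsilon_1=\min\Big(\frac1D,\frac{vgr^2}3\Big).$$
Call depth $t\le D$ *open* if the following conditions hold:

- $X\in A_k$, and $X$ is separated;
- $R_0,\dots,R_t$ are $k$-regular and have probability at least $v$;
- no split on $k$ at a depth less than $t$ has sent $X$ in direction $\sigma_k(X)$.

These events decrease in $t$, and each is independent of the candidate set at $R_t$.

At an open depth $t<D$, we have $w_k=\infty$. If $k$ is a candidate there, Lemma 5 and accuracy give
$$G_t\ge gr^2-\epsilon/v\ge gr^2/2,\qquad\Delta^n\ge vgr^2-2\epsilon\ge\epsilon.\tag{9}$$
Feature $k$ is a candidate with probability at least $C_m$. By (3),
$$1\ge\frac{C_mgr^2}2\,D\;\mathbb P(D\text{ is open}),$$
so $\mathbb P(D\text{ is open})\le\delta_0$.

By the choice of $r$, Lemma 4 and (3), the probability that $X\in A_k$ and one of the first two conditions fails at depth $D$ is at most $3\delta_0$. In all remaining cases with $X\in A_k$, the split at some open depth $t<D$ is on $k$ and sends $X$ in direction $\sigma_k(X)$. By (9), and since $D\le d$, this split is recorded. ∎

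### Proof of Proposition 2

We may assume $\delta\le1$. Put $\delta_1=\delta/(2^s(s+3))$, and let $\delta_1'$ be given by Lemma 3 for $\delta_1$. Use the constants of Appendix A with $\delta_0=\delta_1'/2$, and set
$$D=\Big\lceil\frac2{gw_*\delta_1}\Big\rceil,\quad D'=2D+s,\quad v=2^{-D'}\delta_1,\quad c=C_m^{(s+1)D'},\quad\epsilon_2=\frac1{D'}.$$
None of these depends on $\epsilon$.

Given $\epsilon\le\epsilon_2$, put $w_\dagger=\min(w_*,\epsilon/(8sL))$. Choose $\xi<\epsilon/2$ so small that $\zeta=\xi/v$ satisfies
$$\zeta\le\frac{gw_\dagger}2,\qquad\frac{16\zeta}{g\kappa^2}<\frac{g\kappa w_\dagger}{32},\qquad\frac{256\zeta}{(\kappa r)^2}\le\frac\epsilon2.\tag{10}$$

The set $Z_{k,b}$ is a union of at most $2^s$ sign patterns of the signal features. Fix one such pattern $\Omega$, and choose a certificate $W$ for its points. If $k$ is a noise feature or $\Omega\subseteq A_k^c$, we can and do choose $W$ with $k\notin W$. In the remaining case, $k$ belongs to a present set and $b=-\sigma_k$ on $\Omega$.

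*Step 1: A conditioned tree.* Let $T^\circ$ be grown by the same rule, with the candidate sets $M$ conditioned on
$$M\cap(\mathcal S\cup\{k\})=\begin{cases}W\setminus\{k\}&\text{at depths }t<D,\\ W&\text{at depths }D\le t<D'.\end{cases}$$
In $T$, the candidate sets along the path of a fixed point are i.i.d. By (4), every event concerning that path is at least $c$ times as likely under $T$ as under $T^\circ$. It therefore suffices to prove
$$\mathbb P\big(X\in\Omega,\ (k,b)\in\hat{\mathcal F}_\epsilon(X,T^\circ)\big)\le(s+3)\delta_1.\tag{11}$$
Indeed, $E\cap\Omega$ then contributes at least $c\,(P(E\cap\Omega)-(s+3)\delta_1)$ to the probability in the proposition, and we sum over the patterns.

*Step 2: Good paths.* Call the path of $X\in\Omega$ in $T^\circ$ *good* if:

- $X$ is separated;
- $P(R_{D'})\ge v$;
- $\sum_{t<D'}G_t<Dgw_*/2$;
- $R_0,\dots,R_{D'}$ are $l$-regular for every $l\in W$.

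By the choice of $r$, (3) and Markov's inequality, each of the first three conditions fails with probability at most $\delta_1$.

For the fourth, fix $T^\circ$ up to depth $D'$, fix $l\in W\cap S_j$, and take $E_l$ from Lemma 4. If $S_j$ is present on $\Omega$, then $\Omega\subseteq A_l$, so $P(E_l\cap\Omega)\le\delta_0\le\delta_1$. Otherwise, the features of $S_j\setminus\{l\}$ are never candidates at depths less than $D'$, so membership in $E_l$ does not depend on them. Since $P(E_l\cap A_l)<\delta_1'$, Lemma 3 gives $P(E_l)<\delta_1$.

Hence the probability that $X\in\Omega$ and its path is not good is at most $(s+3)\delta_1$. It remains to show that a good path does not record $(k,b)$. On such a path, every split at depth less than $D'$ has gain within $\zeta$ of the best gain among its candidates.

*Step 3: The overhangs become thin.* Suppose that some $l\in W\setminus\{k\}$ had $w_l>w_*$ at depth $D$. By Lemma 5 and (10), each of the first $D$ gains would be at least $gw_*/2$. This contradicts goodness. The same argument at depths $D,\dots,2D-1$ shows that $w_l\le w_*$ for all $l\in W$ at depth $2D$.

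*Step 4: At most $s$ further splits make them negligible.* Consider a depth in $[2D,D')$ at which $\max_{l\in W}w_l>w_\dagger$. By Lemma 7 and (10), the split takes the width of some feature in $W$ from at least $g\kappa w_\dagger/32$ to below that value. This can happen only once for each feature. Therefore $\max_{l\in W}w_l\le w_\dagger$ at depth $D'$.

*Step 5: The pair $(k,b)$ is not recorded.* Write $\mathbf x$ for the value of $X$. By (7), every split of a box contained in $R_{D'}$ has
$$\Delta\le\int_{R_{D'}}(f-f(\mathbf x))^2\,dP\le4sLw_\dagger\le\epsilon/2.$$
By accuracy, no split on the path at depth $D'$ or more is recorded.

Consider the depths less than $D'$. If $k\notin W$, no split there is on $k$. If $k\in W$, a split on $k$ can occur only at depth $D$ or later, where Step 3 allows us to apply Lemma 8. If such a split sends $X$ in direction $b$, then (10) gives $\Delta\le G\le\epsilon/2$, so it is not recorded either. This proves (11). ∎

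## Appendix C: The Finite Sample Case

Let $\mathcal R_\ell$ be the class of intersections of at most $\ell$ open or closed axis-parallel half-spaces.

We use the following form of the Vapnik–Chervonenkis inequality, obtained from symmetrization and Hoeffding's inequality [17, Chapter II]. Suppose that a class of $[-1,1]$-valued functions takes at most $\Pi$ distinct value vectors on any $m$ points. For $m\ge8/u^2$ i.i.d. observations, all sample means are within $u$ of their expectations, except with probability at most $8\Pi e^{-mu^2/32}$.

**Lemma 9.** *Assume C2, A4′ and $p\ge2$. For every $\ell\ge1$ and $u\in(0,1)$ there is $C=C(\ell,u)$ such that, if $n\ge C\log(p/\alpha)$, the following hold with probability at least $1-\alpha$.*

*(i) $|P_n(R)-P(R)|\le u$ for all $R\in\mathcal R_\ell$.*

*(ii) With conditional probability at least $1-u$ given $\mathcal D$, the tree's sample satisfies $|\Delta^n-\Delta|\le18u$ for all splits of all boxes in $\mathcal R_{\ell-1}$.*

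**Proof.** Apply the inequality to the functions $\mathbf 1_R$ and $y\mathbf 1_R$ with $R\in\mathcal R_\ell$. The exceptional probability is at most
$$\phi(m)=16\,(2p(m+1))^\ell e^{-mu^2/32}.$$
For $C$ large enough, every $m\ge n/2$ satisfies $m\ge8/u^2$ and $\phi(m)\le\alpha u/2$. This gives (i).

For a bootstrap sample, apply the inequality again conditionally on $\mathcal D$, with $P_n$ as the underlying law. A subsample is unconditionally i.i.d. By Markov's inequality, its conditional failure probability exceeds $u$ with probability at most $\alpha/2$. So under each sampling scheme, with probability at least $1-\alpha$, the $P_n^T$-means are all within $2u$ of the $P$-means with conditional probability at least $1-u$.

Finally,
$$\Delta=\sum_B\frac{(\mathbb E\,Y\mathbf 1_B)^2}{P(B)}-\frac{(\mathbb E\,Y\mathbf 1_R)^2}{P(R)},$$
and $\Delta^n$ has the same form. On the convex cone $|a|\le t$, the function $a^2/t$, with value $0$ at the origin, is $2$-Lipschitz in $a$ and $1$-Lipschitz in $t$. Each of the three terms thus changes by at most $6u$. ∎

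The final lemma is not needed for Theorem 1. It extends the theorem, in the setting of [2], to forests in which balance is enforced. One only has to decrease $u$ in the proof of Theorem 1.

**Lemma 10.** *Assume the LSS model with C2 and C3, with $X$ uniform on $[0,1]^p$ and $\gamma_k\in(C_\gamma,1-C_\gamma)$. Restrict the splits so that each child has more than a fraction $C_\gamma$ of its parent's volume. For all $d$ and $\xi>0$ there is $u>0$, depending otherwise only on $s,C_\beta,C_\gamma$, such that the restricted rule is $\xi$-accurate whenever $|\Delta^n-\Delta|\le18u$ for all splits at depths less than $d$.*

**Proof.** Under independence, $\sup_\theta\Delta(R;k,\theta)$ is positive exactly when $k\in\mathcal S$, $P(R\cap A_k)>0$, and $\gamma_k$ is interior to $I_k$. In that case $\gamma_k$ is the unique maximizer, because $\mathbb E(f\mid X_k,X\in R)$ is a step function with a single jump.

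Suppose that the lemma fails. Then there is a sequence of models with $u\to0$, and nodes $R$ of depth less than $d$, at which some candidate $k$ beats the chosen split by more than $\xi$. Relabel the features and pass to a subsequence. We may then assume that the signed interactions, the feature $k$, and the features and directions on the path to $R$ are fixed. We may also assume that all coefficients and thresholds converge. By continuity, $k$ has a positive population decrease at the limiting node.

Suppose that $k$ is split above $R$, and consider the first such split. The threshold $\gamma_k$ is admissible there, so the limit of the chosen threshold maximizes the limiting decrease along $k$. This maximum is positive, because the node contains $R$. The limiting threshold is therefore $\gamma_k$. But then $\gamma_k$ is not interior to the $k$-interval of the limit of $R$, a contradiction.

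Hence $k$ is not split above $R$, and its best split $(k,\gamma_k)$ is admissible at $R$. The chosen split is then within $36u$ of it. This is again a contradiction, since $u\to0$. ∎
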